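# A short proof of the exponential bounds for regularized Hotelling's $T_n^2$ statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Issouani, Bertail and Gautherat obtained exponential bounds for a regularized Hotelling's $T_n^2$ statistic in high dimension. We deduce their main inequality for general distributions, with either the oracle or the estimated penalty, from one application of the Cauchy–Schwarz inequality. The statistic never exceeds the sample size, so the probabilities in question are zero. For symmetric distributions, we also prove their spectral bound with constant $1$ instead of $3824$. As a separate complement, we give a bound at thresholds below the sample size which needs only a finite covariance.

*Keywords:* Cauchy–Schwarz inequality, high dimension, Hotelling statistic, self-normalized sums, shrinkage, tail bounds

## 1. Introduction

A test on the mean of $q$ variables cannot invert the sample covariance matrix when there are fewer than $q$ observations. A standard remedy is to add a multiple of the identity, as in the test of Chen et al. (2011) [4] and the estimator of Ledoit and Wolf (2004) [10]. Issouani, Bertail and Gautherat (2024) [8] studied the finite sample tail of such a statistic, continuing the work of Bertail et al. (2008) [2] on the case $q<n$. This note gives short proofs of their four theorems.

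Consider i.i.d. vectors $Z,Z_1,\dots,Z_n$ in $\mathbb R^q$. A prime denotes transposition and $\|\cdot\|_2$ is the Euclidean norm. As in [8], set
$$\bar Z_n=\frac1n\sum_{i=1}^nZ_i,\qquad S_n^2=\frac1n\sum_{i=1}^nZ_iZ_i',$$
and, for $\rho_1,\rho_2>0$,
$$\Sigma_n^2=\rho_1I_q+\rho_2S_n^2,\qquad T_n^2(\rho_1,\rho_2)=n\bar Z_n'\Sigma_n^{-2}\bar Z_n=\frac1{\rho_2}T_n^2\Big(\frac{\rho_1}{\rho_2},1\Big).\tag{1}$$
It matters that $S_n^2$, unlike the matrix used in [4], is not centered at $\bar Z_n$.

The main result of [8] concerns general distributions. It has an oracle version (Theorem 3) and a version with estimated penalty (Theorem 4). The proof of the first combines the inequality of Pinelis (1994) [11], a multivariate form of Panchenko's symmetrization, a transfer lemma for $\chi^2$ tails and an eigenvalue comparison. The second adds deviation bounds for four Ledoit–Wolf estimators, lemmas on products and inverses, and the variance of a U-statistic. We know of no other earlier proof.

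All these steps can be replaced by the deterministic inequality $T_n^2(\rho,1)\le n$, which is proved in one line in (2) below. The inequality itself is classical. Our observation is that it implies Theorems 1, 3 and 4 of [8], with fewer hypotheses and with right-hand side zero. Their Theorem 2 is a probabilistic statement, for which we use the Gaussian linearization of Hsu, Kakade and Zhang (2012) [7].

Our theorems carry the same numbers as those of [8]. Section 2 treats oracle bounds and Section 3 treats estimated penalties. The proofs of the theorems are in the Appendix and rely on no result from the references.

## 2. Oracle bounds for the regularized statistic

### 2.1. A known deterministic bound

Eaton and Efron (1970) [6] described Hotelling's statistic through an angle. In that description the unregularized $T_n^2/n$ is a squared cosine. Section 2 of Pinelis (1994) [11] recalls this and gives an identity for the regularized statistic that also implies the following lemma. By comparison, [8] recalls from [2] only that the unregularized tail vanishes beyond $nq$.

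**Lemma 1.** *For any vectors $Z_1,\dots,Z_n\in\mathbb R^q$ and any $\rho>0$, we have $T_n^2(\rho,1)\le n$.*

**Proof.** Put $u=(S_n^2+\rho I_q)^{-1}\bar Z_n$ and $r=u'\bar Z_n=T_n^2(\rho,1)/n$. By the Cauchy–Schwarz inequality,
$$r^2=\Big(\frac1n\sum_{i=1}^nu'Z_i\Big)^2\le\frac1n\sum_{i=1}^n(u'Z_i)^2\le u'(S_n^2+\rho I_q)u=r.\tag{2}$$
Hence $r\le1$. □

The statistic is nonincreasing in $\rho$. We define it at $\rho=0$ and $\rho=\infty$ by its limits, so the lemma holds for all $\rho\in[0,\infty]$. Since it holds for each sample, **the penalty may depend on the data in any way**.

### 2.2. The $\chi^2$ bound in the symmetric case

Write $\bar F_n$ for the survival function of the $\chi^2(n)$ law. The next bounds are stated in [8] for symmetric $Z$ with finite covariance. Neither condition is needed.

**Theorem 1.** *For any distribution of $Z$, any $\rho_1,\rho_2>0$ and any $t>n$,*
$$\mathbb P\Big(T_n^2(\rho_1,\rho_2)\ge\frac t{\rho_2}\Big)=0\le\frac{2e^3}9\bar F_n(t)\le\frac{2e^3}9\exp\Big(-\frac{(t-n)^2}{4t}\Big).$$
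*Also, for any $\rho>0$ and $t>0$,*
$$\mathbb P\Big(\frac{T_n^2(\rho,1)-n}{\sqrt{2n}}\ge t\Big)=0\le\frac{2e^3}9\exp\Big(-\frac{t^2}{2(1+t\sqrt{2/n})}\Big).$$

### 2.3. The spectral bound in the symmetric case

Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $S_n^2$, of which at most $\min(n,q)$ are nonzero. With $b_j=\lambda_j/(\rho_1+\rho_2\lambda_j)$, the effective dimensions of [8] are
$$\Theta_1=\sum_jb_j,\qquad\Theta_2=\Big(\sum_jb_j^2\Big)^{1/2},\qquad\Theta_\infty=\max_jb_j.$$

**Theorem 2.** *Let $Z$ be symmetric, with no moment condition. Let $\rho_1,\rho_2>0$ be constants or, more generally, measurable functions of $(Z_iZ_i')_{i\le n}$. Then, for any $t>0$,*
$$\mathbb P\Big(\Theta_2>0,\ \ \frac{T_n^2(\rho_1,\rho_2)-\Theta_1}{\sqrt2\,\Theta_2}\ge\sqrt2\Big(\sqrt t+\frac{\Theta_\infty}{\Theta_2}t\Big)\Big)\le e^{-t}.$$

The condition $\Theta_2>0$ only excludes the sample $Z_1=\dots=Z_n=0$, for which the ratios are undefined. In [8], the penalties are constants and the bound is $3824\,e^{-t}$. The second form of their theorem follows on replacing $t$ by $t/2$, and their Corollary 1 on taking $t=\log(3824/\delta)$.

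### 2.4. The bound for general distributions

#### 2.4.1. Notations and hypotheses

Let $Z$ be centered, with covariance $S^2=\mathbb E(ZZ')$ whose eigenvalues are $\mu_1\le\dots\le\mu_q$. For a matrix $A$, put $\|A\|^2=\mathrm{Tr}(AA')/q$. The Ledoit–Wolf parameters are
$$\sigma^2=\mathrm{Tr}(S^2)/q,\qquad\alpha^2=\|S^2-\sigma^2I_q\|^2,\qquad\beta^2=\mathbb E\|S_n^2-S^2\|^2.$$

Four hypotheses appear in [8]. Hypothesis $(A_1)$ is $K_0\le q/n\le K_1$, and $(A_3)$ is $1/K_3<\mu_1\le\mu_q<K_3$. Hypotheses $(A_2)$ and $(A_4)$ bound eighth moments and covariances of products of coordinates in an eigenbasis of $S^2$. Theorems 3 and 4 below use none of them, and there $K_3$ may be any positive number.

The oracle penalty, which [8] defines for $\alpha^2\ne0$, and its associated constant are
$$\rho^*=\frac{\beta^2\sigma^2}{\alpha^2},\qquad a^*=1+\frac{K_3}{\rho^*}.$$
Throughout, $c/0=\infty$ and $c/\infty=0$ for $c>0$. Finally, for $t>2n$, put
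$$B_n(t)=\frac{2e^3}9\Big(\frac{t-n}2\Big)^{n/2}\frac{e^{-(t-n)/2}}{\Gamma(n/2+1)}.$$

#### 2.4.2. The oracle inequality

**Theorem 3.** *For any $n$ and $q$, and any $t>2n$,*
$$\mathbb P\big(T_n^2(\rho^*,1)\ge(1+a^*)t\big)=0\le B_n(t).\tag{3}$$

Theorem 3 of [8] is the bound by $B_n(t)$, for $q\ge n>1$ and under $(A_1)$–$(A_3)$.

**Remark.** If $\alpha^2=0$, then (3) still holds with $\rho^*=\infty$. In this case [8] suggests normalizing by $\sigma^2I_q$ instead. That gives a different statistic, for which the bound $B_n(t)$ is false with $a^*=1$ or any other fixed finite value. Indeed, let $Z$ be standard Gaussian and $q=mn$. The four hypotheses hold, with $K_0=K_1=m$ and $K_3=2$, and $n\|\bar Z_n\|_2^2/\sigma^2$ has the $\chi^2(mn)$ law. Fix $n$ and $t$ with $B_n(t)<1/2$. The probability of exceeding $(1+a^*)t$ then tends to $1$ as $m\to\infty$.

## 3. Bounds with an estimated penalty

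The estimators used in [8] are
$$\hat\sigma_n^2=\mathrm{Tr}(S_n^2)/q,\qquad\hat\delta_n^2=\|S_n^2-\hat\sigma_n^2I_q\|^2,\qquad\hat\beta_n^2=\min\Big(\hat\delta_n^2,\ \frac1{n^2}\sum_{i=1}^n\|Z_iZ_i'-S_n^2\|^2\Big),$$
$$\hat\alpha_n^2=\hat\delta_n^2-\hat\beta_n^2,\qquad\hat\rho_n^*=\frac{\hat\beta_n^2\hat\sigma_n^2}{\hat\alpha_n^2},\qquad\hat a_n^*=1+\frac{K_3}{\hat\rho_n^*}.$$
We use only that they are nonnegative. If the formula for $\hat\rho_n^*$ reads $0/0$, it may be given any value in $[0,\infty]$.

**Theorem 4.** *For any distribution of $Z$, any $n$ and $q$, any $t>2n$ and any $\epsilon>0$,*
$$\mathbb P\big(T_n^2(\hat\rho_n^*,1)\ge t(1+\hat a_n^*+2\epsilon)\big)=0.$$
*In particular, this probability is at most $B_n(t)+C(\epsilon)/(n\epsilon)$ for every nonnegative function $C$.*

Theorem 4 of [8] is the last bound for one explicit nonnegative function $C$, for $q>n>1$ and under $(A_1)$–$(A_4)$.

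Only thresholds below $n$ can therefore be used to calibrate a test. Under symmetry, Theorem 2 applies directly to the estimated penalty, because $\hat\rho_n^*$ is a function of the matrices $Z_iZ_i'$ (replace it by $1$ when it equals $0$ or $\infty$). Without symmetry we have the following complement, which plays no part in the proofs of Theorems 1–4.

**Proposition 1.** *Let $Z$ be centered with finite covariance $S^2$.*

*(i) For any fixed $\rho>0$ with $\rho\ge2\mu_q$, and any $x>0$,*
$$\mathbb P\Big(T_n^2(\rho,1)\ge\frac{4\,\mathrm{Tr}(S^2)}\rho+4x\Big)\le e^{-x}.$$

*(ii) Suppose that $n\le q\le K_1n$ and $\mu_q<K_3$, and put $\rho_0=16K_1K_3$. With probability at least $1-e^{-n/16}$, simultaneously for all $\rho>0$,*
$$T_n^2(\rho,1)\le\frac n{1+\min(\rho/\rho_0,1)}.$$

The proof uses the logarithmic influence function and the Gaussian perturbation method of Catoni and Giulini (2017) [3], with an elementary inequality of Bercu and Touati (2008) [1]. Related self-normalized bounds under two moments, expressed through a log-determinant, appear in Chugg and Ramdas (2026) [5] and the references there.

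## 4. Appendix

### 4.1. Proof of Theorems 1 and 2

**Proof of Theorem 1.** Both events are empty, by Lemma 1 and (1). It remains to bound $\bar F_n(t)$. The $\chi^2(n)$ law has moment generating function $(1-2s)^{-n/2}$. Markov's inequality at $s=(1-n/t)/2$ gives
$$\log\bar F_n(t)\le-\frac{t-n}2+\frac n2\log\frac tn=-\int_n^t\frac{y-n}{2y}\,dy\le-\frac{(t-n)^2}{4t}.\qquad\square$$

**Proof of Theorem 2.** After conditioning, the argument is that of [7], and its last estimate goes back to Laurent and Massart (2000) [9]. We give it in full.

By symmetry, we may replace each $Z_i$ by $\varepsilon_iZ_i$, where the $\varepsilon_i$ are independent uniform signs, independent of the sample. This leaves the matrices $Z_iZ_i'$ unchanged, and hence also $\rho_1$, $\rho_2$, $\Sigma_n^2$ and the $b_j$. Condition on a sample with $\Theta_2>0$, and put $v_i=(n\Sigma_n^2)^{-1/2}Z_i$. The statistic becomes $Q=\|\sum_i\varepsilon_iv_i\|_2^2$, and the matrix $\sum_iv_iv_i'$ has eigenvalues $b_j$.

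Let $g$ be an independent standard Gaussian vector in $\mathbb R^q$, and let $0<s<1/(2\Theta_\infty)$. Using $e^{\|w\|_2^2/2}=\mathbb E_ge^{g'w}$ and $\cosh y\le e^{y^2/2}$, we get
$$\mathbb E_\varepsilon e^{sQ}=\mathbb E_g\prod_i\cosh\big(\sqrt{2s}\,g'v_i\big)\le\mathbb E_ge^{s\sum_i(g'v_i)^2}=\prod_j(1-2sb_j)^{-1/2}.$$
The power series of the logarithm gives $-\frac12\log(1-2y)\le y+y^2/(1-2y)$ for $0\le y<1/2$. Therefore
$$\log\mathbb E_\varepsilon e^{s(Q-\Theta_1)}\le\frac{s^2\Theta_2^2}{1-2s\Theta_\infty}.$$
For $s=\sqrt t/(\Theta_2+2\Theta_\infty\sqrt t)$, the right-hand side equals $s\Theta_2\sqrt t$. Markov's inequality yields
$$\mathbb P_\varepsilon\big(Q-\Theta_1\ge2\Theta_2\sqrt t+2\Theta_\infty t\big)\le e^{-s(\Theta_2\sqrt t+2\Theta_\infty t)}=e^{-t}.$$
Integrating over the sample finishes the proof. □

### 4.2. Proof of Theorems 3 and 4

Since $a^*\ge1$, $\hat a_n^*\ge1$ and $t>2n$, both thresholds exceed $4n$. By Lemma 1, both statistics are at most $n$ for every sample. Hence both events are empty. □

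### 4.3. Proof of Proposition 1

(i) Put $\psi(y)=\log(1+y+y^2/2)$. Then
$$\psi(y)\ge-\log2\qquad\text{and}\qquad\psi(y)\ge y-y^2/2.\tag{4}$$
The first bound follows by completing the square. For the second, $\cosh y\le e^{y^2/2}$ gives $e^{y-y^2/2}\le2-e^{-y-y^2/2}\le1+y+y^2/2$.

Let $\xi\sim N(0,(n\rho)^{-1}I_q)$ be independent of the sample, and set
$$m_i=\min\Big(\frac{\|Z_i\|_2^2}{2n\rho},\ \frac12+\log2\Big),\qquad L=\mathbb E_\xi\exp\sum_i\psi(\xi'Z_i).$$
For every $u\in\mathbb R^q$,
$$u'Z_i-\tfrac12(u'Z_i)^2\le\mathbb E_\xi\psi\big((u+\xi)'Z_i\big)+m_i.\tag{5}$$
Indeed, the second bound in (4) gives (5) with $\|Z_i\|_2^2/(2n\rho)$ in place of $m_i$. The first gives it with $\frac12+\log2$, because the left-hand side is at most $\frac12$.

Translating $\xi$ by $u$ and applying Jensen's inequality,
$$\begin{aligned}\log L&=\log\mathbb E_\xi\exp\Big(\sum_i\psi\big((u+\xi)'Z_i\big)-n\rho\,u'\xi-\frac{n\rho}2\|u\|_2^2\Big)\\&\ge\sum_i\mathbb E_\xi\psi\big((u+\xi)'Z_i\big)-\frac{n\rho}2\|u\|_2^2.\end{aligned}$$
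Together with (5), this gives
$$n\,u'\bar Z_n-\frac n2u'(S_n^2+\rho I_q)u\le\log L+\sum_im_i.\tag{6}$$
At $u=(S_n^2+\rho I_q)^{-1}\bar Z_n$, the left-hand side is $T_n^2(\rho,1)/2$.

Write $d=\mathrm{Tr}(S^2)/\rho$. The $Z_i$ are independent and centered, and $-\log(1-y)\le2y$ on $[0,1/2]$. Thus
$$\mathbb EL=\mathbb E_\xi\big(1+\tfrac12\xi'S^2\xi\big)^n\le\mathbb E_\xi e^{n\xi'S^2\xi/2}=\prod_j(1-\mu_j/\rho)^{-1/2}\le e^d.$$
Next, $e^m\le1+2m$ on $[0,\frac12+\log2]$, by convexity and $2\sqrt e<2+2\log2$. Hence $\mathbb Ee^{\sum_im_i}\le(1+d/n)^n\le e^d$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{T_n^2(\rho,1)/4}\le(\mathbb EL)^{1/2}\big(\mathbb Ee^{\sum_im_i}\big)^{1/2}\le e^d.$$
Markov's inequality gives (i).

(ii) We have $\rho_0\ge2\mu_q$ and $\mathrm{Tr}(S^2)/\rho_0\le n/16$. By (i) with $x=n/16$, the event $T_n^2(\rho_0,1)\le n/2$ has probability at least $1-e^{-n/16}$. We work on this event. Monotonicity settles the case $\rho\ge\rho_0$.

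For $\rho<\rho_0$, the Cauchy–Schwarz inequality gives, for every $u$,
$$2(u'\bar Z_n)^2\le u'(S_n^2+\rho_0I_q)u\qquad\text{and}\qquad(u'\bar Z_n)^2\le u'S_n^2u.$$
Averaging with weights $\rho/\rho_0$ and $1-\rho/\rho_0$, we obtain
$$(1+\rho/\rho_0)(u'\bar Z_n)^2\le u'(S_n^2+\rho I_q)u.$$
With $u$ and $r$ as in Lemma 1, this reads $(1+\rho/\rho_0)r^2\le r$, which proves (ii). □
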